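# A short proof of the Goh necessary conditions for the Mayer problem with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankowska and Tonon extended the Goh condition and the generalized Legendre–Clebsch condition to singular optimal controls that may lie on the boundary of a convex polytope. Their theorem concerns the Mayer problem with free endpoint and data of class $C^2$ in the state and the control. We give a short self-contained proof by testing the second variation with impulses. Three impulses at one time give the Goh condition. Two opposite impulses at nearby times give the generalized Legendre–Clebsch condition, provided $f_u$ and $H_{ux}$ are almost everywhere differentiable along the minimizer. Neither the Goh transformation nor Lebesgue points are used. For singular controls we also recover both conditions in the interior of any closed control set, and the Goh condition on the boundary of a set of class $C^2$.

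## 1. Introduction

Given a closed set $U\subset\mathbb R^m$, a point $x_0\in\mathbb R^n$ and maps $f:[0,1]\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $\varphi:\mathbb R^n\to\mathbb R$, we study the free endpoint problem

$$\text{minimize }\varphi(x(1))\quad\text{subject to}\quad \dot x=f(t,x,u),\quad u(t)\in U,\quad x(0)=x_0. \tag{1}$$

The data are of class $C^2$ in $(x,u)$, with the integrable bounds stated in Section 2. Let $(\bar x,\bar u)$ be a local minimizer, let $H(t,x,p,u)=\langle p,f(t,x,u)\rangle$, and let $p$ solve

$$-\dot p=f_x[t]^*p,\qquad -p(1)=\nabla\varphi(\bar x(1)). \tag{2}$$

Here $^*$ denotes transposition and $[t]$ denotes evaluation along $(t,\bar x(t),p(t),\bar u(t))$. We abbreviate

$$A(t)=f_x[t],\qquad B(t)=f_u[t],\qquad C(t)=H_{ux}[t],\qquad Q(t)=H_{xx}[t],$$

so that $C$ is an $m\times n$ matrix.

Suppose that $\bar u$ is singular, that is, $H_{uu}[t]=0$. For sufficiently regular controls in the interior of $U$, Goh [3] showed that $CB$ is symmetric and that the quadratic form of

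$$R:=\tfrac12B^*QB-CAB+\tfrac12\big(C\dot B-\dot CB\big) \tag{3}$$

is nonpositive. These are the Goh condition and the generalized Legendre–Clebsch condition.

Let $P_u$ be the largest subspace of the tangent cone to $U$ at $u$. The main theorem of Frankowska and Tonon [1, Theorem 4.1] states that, for a convex polytope $U$, both conditions hold on $P_{\bar u(t)}$ for a.e. $t\in[t_1,t_2]$. They assume that on this interval

$$H_{uu}[\cdot]=0\text{ a.e.},\qquad B,C\text{ are Lipschitz},\qquad A,Q\in L^\infty,\qquad \bar u\in L^1. \tag{4}$$

Companion results treat the interior of any closed set [1, Theorem 3.1] and the Goh condition on a $C^2$ boundary [1, Theorem 5.2]. We prove all three. The last two assumptions in (4) are not needed, and the Goh condition does not need the second one either. We do not treat endpoint constraints (see Section 6).

The difficulty is that the times at which $\bar u$ lies in a given face form a set that is only measurable, and variations along that face have to be built on this set. As described in [1], the original argument combines the Goh transformation with fine properties of Lebesgue points. It is omitted there because of its length, and the full version is [2]. Here we first concentrate the variations at finitely many *fixed* times. This requires only sets of positive measure, however small, and it gives an algebraic inequality with no error term. One substitution in that inequality gives the Goh condition, and one difference quotient gives the sign of $R$.

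Other approaches to these conditions allow endpoint constraints, under different hypotheses. See [4], [5] and [6, Chapter 20] for smooth systems, and [7] for bang-singular controls. Angrisani and Rampazzo [8] treat non-interior controls of affine systems by Lie bracket expansions, assuming that the variations are admissible on a one-sided neighborhood of almost every time.

Several of our ingredients are classical. The matrix $W$ below and the use of packets of needle variations for singular controls go back to the work surveyed by Gabasov and Kirillova [9]. The closest earlier argument that we know is Lou's [10, Theorems 4.1 and 4.3]. He obtains the double integral of Lemma 2.2 for relaxed variations and localizes it at one Lebesgue point, which corresponds to the case $N=1$ of inequality (9). Frankowska and Hoehener [11] use $W$ for measurable boundary controls. The pair of opposite impulses is a limiting form of Kelley's variation [12], and the three impulses trace the usual loop that generates a Lie bracket. Our contribution is to prove the inequality for several impulses directly on a measurable set of times, and to deduce from it the three theorems of [1].

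Section 2 contains two elementary lemmas. Section 3 gives the main argument, for a fixed subspace of directions. Sections 4 and 5 apply it to polytopes and to smooth sets, and Section 6 comments on its scope.

## 2. Preliminaries and notations

We write $|E|$ for the Lebesgue measure of $E$ and $\mathbf 1_E$ for its indicator function. Controls are measurable. Throughout the paper we assume the following.

**(A)** The map $f$ is measurable in $t$. There are $\delta>0$ and $\ell\in L^1(0,1)$ such that, for a.e. $t$, the map $f(t,\cdot,\cdot)$ is $C^2$ on $\{\|x-\bar x(t)\|<\delta,\ \|u-\bar u(t)\|<\delta\}$, with first and second derivatives bounded there by $\ell(t)$. The cost $\varphi$ is $C^2$ near $\bar x(1)$.

**(M)** The pair $(\bar x,\bar u)$ is a weak local minimizer of (1). That is, $\varphi(x(1))\ge\varphi(\bar x(1))$ for all admissible $(x,u)$ with $\|x-\bar x\|_\infty+\|u-\bar u\|_\infty$ small enough.

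The standing assumptions of [1] imply (A), and every strong local minimizer satisfies (M).

**Definition 2.1.** Let $P\subset\mathbb R^m$ be a subspace. An $m\times m$ matrix $S$ is *symmetric on $P$* if $a^*Sb=b^*Sa$ for all $a,b\in P$. It is *nonpositive on $P$* if $a^*Sa\le0$ for all $a\in P$, and it *vanishes on $P$* if $a^*Sa=0$ for all $a\in P$. We call $P$ *free at $u\in U$* if $u+v\in U$ for all sufficiently small $v\in P$.

Nonpositive matrices are called negative definite in [1]. The display defining $R$ is incomplete in our copy of [1], so (3) gives Goh's matrix in its classical form: the coefficient of the term quadratic in the primitive of the control variation after the Goh transformation.

By (A), the matrices $A,B,C,Q$ are integrable. Let $X$ and $W$ solve the linear equations

$$\dot X=AX,\quad X(0)=I;\qquad\quad -\dot W=A^*W+WA+Q,\quad W(1)=-\varphi''(\bar x(1)). \tag{5}$$

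Then $X$ is invertible, and $W$ is symmetric by uniqueness. Put

$$L=(C+B^*W)X,\qquad M=X^{-1}B,\qquad \Omega(u)=\iint_{0\le s<t\le1}u(t)^*L(t)M(s)u(s)\,ds\,dt .$$

**Lemma 2.2 (Second variation).** *Let $u\in L^\infty([0,1];\mathbb R^m)$ and let $x_h$ be the trajectory of $\bar u+hu$ starting at $x_0$. As $h\to0$, we have $x_h\to\bar x$ uniformly and*

$$\varphi(\bar x(1))-\varphi(x_h(1))=h\int_0^1H_u[t]u\,dt+\frac{h^2}2\int_0^1u^*H_{uu}[t]u\,dt+h^2\,\Omega(u)+o(h^2). \tag{6}$$

**Proof.** The function $y(t)=X(t)\int_0^tMu\,ds$ solves $\dot y=Ay+Bu$, $y(0)=0$. By (A) and Gronwall's lemma, $x_h$ exists on $[0,1]$ for small $|h|$, and $\xi:=x_h-\bar x=hy+O(h^2)$ uniformly. By the terminal conditions in (2) and (5),

$$\varphi(\bar x(1))-\varphi(x_h(1))=\langle p(1),\xi(1)\rangle+\tfrac{h^2}2\,y(1)^*W(1)y(1)+o(h^2). \tag{7}$$

Integrating the derivative of $\langle p,\xi\rangle$, and then using Taylor's formula and dominated convergence, we get

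$$\begin{aligned}\langle p(1),\xi(1)\rangle&=\int_0^1\big(H(t,x_h,p,\bar u+hu)-H[t]-H_x[t]\xi\big)\,dt\\&=h\int_0^1H_u[t]u\,dt+h^2\int_0^1\big(\tfrac12y^*Qy+u^*Cy+\tfrac12u^*H_{uu}[t]u\big)\,dt+o(h^2).\end{aligned}$$

Integrating the derivative of $\frac12y^*Wy$ gives

$$\tfrac12y(1)^*W(1)y(1)=\int_0^1\big(u^*B^*Wy-\tfrac12y^*Qy\big)\,dt .$$

Insert both formulas in (7). The terms in $Q$ cancel, and $\int_0^1u^*(C+B^*W)y\,dt=\Omega(u)$. ∎

**Lemma 2.3.** *Let $E\subset[0,1]$ and $g:E\to\mathbb R^k$ be measurable. Call $t\in E$ essential if*

$$E_\varepsilon(t):=\{s\in E:\ |s-t|+\|g(s)-g(t)\|<\varepsilon\} \tag{8}$$

*has positive measure for every $\varepsilon>0$. Then almost every $t\in E$ is essential.*

**Proof.** Consider the countably many sets $\{s\in E:(s,g(s))\in\Delta\}$, where $\Delta$ is an open ball with rational center and radius. Each nonessential point lies in one of these sets that has measure zero. ∎

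## 3. Second order conditions along a fixed subspace

**Theorem 3.1.** *Assume (A) and (M), and fix a subspace $P\subset\mathbb R^m$. For a.e. $t$ such that $P$ is free at $\bar u(t)$ and $H_{uu}[t]$ vanishes on $P$:*

*(i) $H_{ux}[t]f_u[t]$ is symmetric on $P$;*

*(ii) if $B$ and $C$ are differentiable at $t$, then $R(t)$ is nonpositive on $P$.*

**Proof.** For $r>0$, let $E$ be the set of $t$ such that $H_{uu}[t]$ vanishes on $P$ and $\bar u(t)+v\in U$ for all $v\in P$ with $\|v\|\le r$. This set is measurable because $U$ is closed. Taking $r=1,\frac12,\frac13,\dots$, we see that it suffices to prove (i) and (ii) a.e. in $E$. Let $E'$ be the set of essential points of $E$ for $g=(L,M)$. By Lemma 2.3, $|E\setminus E'|=0$.

*Step 1: the impulse inequality.* We claim that for all $s_1\le\dots\le s_N$ in $E'$ and all $v_1,\dots,v_N\in P$,

$$\sum_{j<i}v_i^*L(s_i)M(s_j)v_j+\frac12\sum_iv_i^*L(s_i)M(s_i)v_i\le0. \tag{9}$$

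Cut $E_\varepsilon(s_i)$, from left to right, into $N$ pieces of equal measure, using the same cuts for equal times. Let $F_i$ be the $i$-th piece. For small $\varepsilon$, the set $F_j$ lies to the left of $F_i$ whenever $j<i$, both when $s_j<s_i$ and when $s_j=s_i$. Set

$$u=\sum_i\frac{\mathbf 1_{F_i}}{|F_i|}\,v_i .$$

Then $u^*H_{uu}[t]u=0$, and $\bar u+hu$ takes values in $U$ for small $h$ of either sign. By (M), the left side of (6) is nonpositive for small $|h|$. Adding (6) for $h$ and $-h$, dividing by $h^2$ and letting $h\to0$, we obtain $\Omega(u)\le0$.

For $(t,s)\in F_i\times F_j$, definition (8) gives $L(t)M(s)=L(s_i)M(s_j)+O(\varepsilon)$. The proportion of $F_i\times F_j$ on which $s<t$ is $1$ if $j<i$, $\frac12$ if $j=i$, and $0$ if $j>i$. Hence $\Omega(u)$ equals the left side of (9) up to $O(\varepsilon)$. Letting $\varepsilon\to0$ proves the claim.

*Step 2: three impulses.* Let $t\in E'$ and $a,b\in P$, and put $G=L(t)M(t)$. Apply (9) with $s_1=s_2=s_3=t$ and the vectors $a,\ b,\ -a-b$:

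$$0\ge b^*Ga+\tfrac12a^*Ga+\tfrac12b^*Gb-\tfrac12(a+b)^*G(a+b)=\tfrac12\big(b^*Ga-a^*Gb\big).$$

Exchanging $a$ and $b$ shows that $G$ is symmetric on $P$. Since $G=CB+B^*WB$ and $W$ is symmetric, (i) follows.

*Step 3: two impulses.* Let $a\in P$. Apply (9) with times $s<t$ in $E'$ and the vectors $a,\ -a$. After multiplication by $2$, it reads

$$a^*\Big(L(t)\big(M(t)-M(s)\big)-\big(L(t)-L(s)\big)M(s)\Big)a\le0. \tag{10}$$

Let $\tau\in E'$ be a point at which $B$ and $C$ are differentiable. Discarding a null set, we may assume that the differential equations (5) hold at $\tau$. Every neighborhood of $\tau$ meets $E$, and hence $E'$, in a set of positive measure. Thus $\tau$ is not isolated in $E'$. Divide (10) by $t-s$, fix one of $s,t$ at $\tau$, and let the other tend to $\tau$ within $E'$. This gives

$$a^*(L\dot M-\dot LM)a\le0\quad\text{at }\tau .$$

With $D=\dot B-AB$, equations (5) give $\dot M=X^{-1}D$ and $\dot L=(\dot C+CA-B^*Q+D^*W)X$. Therefore

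$$L\dot M-\dot LM=2R+\big(B^*WD-D^*WB\big).$$

The matrix in parentheses is skew-symmetric, so $a^*R(\tau)a\le0$. This proves (ii). ∎

The subspace $P=\mathbb R^m$ is free at every interior point of $U$, and Lipschitz maps are differentiable almost everywhere. We therefore obtain the following statement, which contains [1, Theorem 3.1].

**Corollary 3.2.** *Assume (A) and (M). Suppose that $H_{uu}[t]=0$ a.e. in $[t_1,t_2]$ and that $B,C$ are Lipschitz there. Then, for a.e. $t\in[t_1,t_2]$ with $\bar u(t)\in\operatorname{Int}U$, the matrix $H_{ux}[t]f_u[t]$ is symmetric and $R(t)$ is nonpositive on $\mathbb R^m$.*

## 4. Second order conditions on convex polytopes

As in [1], a convex polytope is a possibly unbounded set of the form

$$U=\{u\in\mathbb R^m:\ \langle c_k,u\rangle\le d_k,\ k=1,\dots,q\}.$$

The last assertion of the next theorem contains [1, Theorem 4.1].

**Theorem 4.1.** *Let $U$ be a convex polytope and assume (A) and (M). For a.e. $t$ such that $H_{uu}[t]$ vanishes on $P_{\bar u(t)}$:*

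*(i) $H_{ux}[t]f_u[t]$ is symmetric on $P_{\bar u(t)}$;*

*(ii) if $B$ and $C$ are differentiable at $t$, then $R(t)$ is nonpositive on $P_{\bar u(t)}$.*

*In particular, if $H_{uu}[t]=0$ a.e. in $[t_1,t_2]$ and $B,C$ are Lipschitz there, then $H_{ux}[t]f_u[t]$ is symmetric and $R(t)$ is nonpositive on $P_{\bar u(t)}$ for a.e. $t\in[t_1,t_2]$.*

**Proof.** The tangent cone at $u\in U$ is given by $\langle c_k,v\rangle\le0$ for the indices $k$ active at $u$. So $P_u$ is given by $\langle c_k,v\rangle=0$ for these indices. The inactive inequalities persist near $u$, so $P_u$ is free at $u$. Only finitely many subspaces $P_u$ occur. Apply Theorem 3.1 to each of them. ∎

**Corollary 4.2.** *Let $U$ be a convex polytope, assume (A) and (M), and let $f=f_0(x)+\sum_ku_kg_k(x)$. Define $\Theta_{kl}(t)=\langle p(t),[g_k,g_l](\bar x(t))\rangle$, where $[g_k,g_l]=g_l'g_k-g_k'g_l$. Then $\Theta(t)P_{\bar u(t)}$ is orthogonal to $P_{\bar u(t)}$ for a.e. $t\in[0,1]$.*

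**Proof.** Here $H_{uu}=0$ and $(CB)_{kl}=\langle p,g_k'g_l\rangle$. Thus $\Theta=(CB)^*-CB$, and Theorem 4.1(i) applies. ∎

## 5. Second order conditions for control sets of class $C^2$

Let $U$ be a proper closed set of class $C^2$. Then $\partial U$ is a $C^2$ hypersurface, and the oriented distance $b_U$, negative inside $U$, is $C^2$ near it. For $u\in\partial U$, the vector $\nabla b_U(u)$ is the outer unit normal and $P_u=\nabla b_U(u)^\perp$.

Theorem 3.1(i) requires no regularity in time. We can therefore apply it after a change of control variable that is only measurable in $t$.

**Theorem 5.1.** *Let $U$ be of class $C^2$ and assume (A) and (M). Then $H_{ux}[t]f_u[t]$ is symmetric on $P_{\bar u(t)}$ for a.e. $t$ such that $\bar u(t)\in\partial U$ and*

$$H_{uu}[t]-\|H_u[t]\|\,b_U''(\bar u(t))\quad\text{vanishes on }P_{\bar u(t)}. \tag{11}$$

**Proof.** We first check the usual first order condition

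$$H_u[t]^*=\|H_u[t]\|\,\nabla b_U(\bar u(t))\quad\text{for a.e. }t\text{ with }\bar u(t)\in\partial U. \tag{12}$$

For $v\in\mathbb Q^m$ and rational $r>0$, let $Z$ be the set of $t$ with $\bar u(t)+[0,r]v\subset U$ and $H_u[t]v>0$. By (M) and (6), applied with $u=\mathbf 1_Zv$ and $h\downarrow0$, we have $|Z|=0$. So, for a.e. $t$ with $\bar u(t)\in\partial U$, we have $H_u[t]v\le0$ for all rational $v$ with $\langle\nabla b_U(\bar u(t)),v\rangle<0$. By density this implies (12).

The theorem is trivial for $m=1$, so let $m\ge2$ and let $V$ be the open unit ball of $\mathbb R^{m-1}$. Cover $\partial U$ by countably many sets $\psi(V)$, where $\psi:2V\to\partial U$ is a $C^2$ embedding with bounded first and second derivatives. It suffices to fix one $\psi$ and argue on $E=\{t:\bar u(t)\in\psi(V)\}$. Put $\bar w(t)=\psi^{-1}(\bar u(t))$ on $E$. For $w$ in a small closed ball about $0\in\mathbb R^{m-1}$, define

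$$\tilde f(t,x,w)=\begin{cases}f\big(t,x,\psi(\bar w(t)+w)\big),&t\in E,\\ f(t,x,\bar u(t)),&t\notin E.\end{cases}$$

For this system, the pair $(\bar x,0)$ satisfies (A) and (M), has the same adjoint arc $p$, and has an interior control.

For $t\in E$, the matrix $J=\psi'(\bar w(t))$ has range $P_{\bar u(t)}$. Differentiating $b_U\circ\psi=0$ twice gives $\langle\nabla b_U,\psi''(z,z)\rangle=-(Jz)^*b_U''Jz$ for $z\in\mathbb R^{m-1}$. By the chain rule and (12), the new Hamiltonian $\tilde H$ satisfies, a.e. in $E$,

$$\tilde H_{ww}[t]=J^*\big(H_{uu}[t]-\|H_u[t]\|\,b_U''(\bar u(t))\big)J,\qquad \tilde H_{wx}[t]\tilde f_w[t]=J^*H_{ux}[t]f_u[t]J .$$

The first matrix is zero wherever (11) holds. By Theorem 3.1(i) with $P=\mathbb R^{m-1}$, the second is symmetric at almost all such times. ∎

**Remark 5.2.** In [1, Theorem 5.2], the singularity condition is imposed for a.e. $s$ with $(s,\bar u(s))$ near $(t,\bar u(t))$. For a.e. $t$ this implies (11). Indeed, apply Lemma 2.3 to $\{s:\bar u(s)\in\partial U\}$ and $g=(\bar u,H_u[\cdot],H_{uu}[\cdot])$. If $t$ is essential and satisfies that hypothesis, the condition holds along a sequence $s_k\to t$ in this set with $g(s_k)\to g(t)$. It passes to the limit because $\nabla b_U$ and $b_U''$ are continuous. Thus Theorem 5.1 contains [1, Theorem 5.2], without the local Lipschitz and boundedness assumptions made there.

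## 6. Conclusions

For the free endpoint problem, the pointwise conditions of [1] all follow from inequality (9), used with at most three impulses. The geometry of $U$ enters only in reducing the problem to countably many fixed subspaces.

We have not reproved the extensions to endpoint constraints in [1, Section 6], and as we read them they need a correction. Theorems 6.6 and 6.7 there assert the Goh condition for one of the two extreme adjoint arcs $q^1,q^2$ of an exact penalization $\varphi+k\,d_K$ of the constraint $x(1)\in K$. Consider

$$\dot x=(u_1,\ u_2,\ x_1u_2),\quad x_0=0,\quad U=[-1,1]^2,\quad K=\{x_3\le0\},\quad \varphi=-x_3-x_3^2 .$$

The zero pair is a strong local minimizer, the problem is calm, and the penalization is exact precisely when $k>1$. The two arcs are $q^1=(0,0,1)$ and $q^2=(0,0,1-k)$, and the subspace on which symmetry is asserted is all of $\mathbb R^2$. The corresponding matrices $H_{ux}f_u$ are nonzero multiples of $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$, so neither is symmetric. In this example the Goh condition holds for the intermediate arc $p=0$.
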